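# A Short Proof of the Failure-Probability Bound for Monte Carlo Tree Search on Finite Trees With Deterministic Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai and Mostofi plan a robot's motion, communication, and sensing by running Monte Carlo tree search (MCTS) on a finite tree with deterministic terminal rewards in $[0,1]$, and then moving toward the best reward seen. Their main theorem bounds the probability of a suboptimal move after $n$ visits by a constant times $1/\ln n$, for large $n$. We give a short, self-contained proof from one invariant of the upper confidence bound (UCB) rule: if a state has $m$ visits, none of its siblings has more than $e^{2m}$. Iterating this inequality along one optimum path shows that the failure probability is zero beyond an explicit, though very large, threshold that depends only on the depth and the branching factor. The proof needs no bias estimate, concentration inequality, or uniqueness of the optimum. A separate short argument recovers their $O(\ln n/n)$ bias bounds on every run.**

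***Index Terms*—Convergence, Monte Carlo tree search, robotics, upper confidence bounds.**

## I. Introduction

Many planning tasks amount to choosing a path whose cost can be evaluated only when the path is complete. Cai and Mostofi [1] put the co-optimization of a robot's motion, communication, and sensing in this form and solve it by MCTS. Their main guarantee [1, Th. 6] is that, after a sufficiently large number $n$ of visits to a state, the next move is suboptimal with probability at most $\tilde\rho/\ln n$, for a constant $\tilde\rho$.

The proof in [1] imports three ingredients from Kocsis and Szepesvári [2]: a bound on the bias of the average reward, a concentration inequality for that average, and a logarithmic lower bound on visit counts. The second is delicate. Shah, Xie, and Xu [3] report a gap in its proof in the general stochastic setting.

A more elementary approach is to argue that the search eventually reaches every terminal state. Coquelin and Munos [4] observe that all nodes are visited infinitely often. This gives convergence, but a rate also requires control of the waiting time across runs. Closest to this article is the work of Li *et al.* [5], who obtain such control for finite trees with fixed rewards and a slightly different exploration bonus. They count selections over finite time windows and use induction on depth to show that all terminal states are covered by a uniform threshold [5, Sec. 4.1]. They also prove logarithmic regret on every run. Once adapted to the bonus of [1], either result implies the theorem of [1]. We therefore claim neither the coverage idea nor eventual exactness as new.

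The work in this approach lies in showing that no child of a state can be neglected for too long. For bandits, deterministic logarithmic lower bounds on the counts are proved by Tracà, Rudin, and Yan [6] and by Jung, Kannan, and Lutz [7]. The latter use an induction on the number of well-sampled arms, with a pigeonhole argument over time intervals. In this article, we replace such counting by an inequality between two siblings, which is checked by looking at a single selection. Pairwise comparisons of counts also appear in Lattimore's analysis of stochastic bandits [8]. The one used here needs only bounded rewards. Our contributions, for finite trees with deterministic terminal rewards in $[0,1]$, are as follows.

1) We prove [1, Th. 6] from this invariant, with explicit constants and without the uniqueness assumption made in its original proof. The entire argument is Lemma 1 and Theorem 1. It involves no time windows, reward gaps, or limits, and uses no outside result.

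2) We also give a short proof of the bias bounds [1, Ths. 1 and 3], in the pathwise form known from [5]. This proof needs no lower bound on visit counts, and the main theorem does not depend on it.

Section II describes the search, and Section III states the guarantee to be proved. Section IV contains the proofs, and Section V concludes.

## II. Preliminaries

In this section, we recall the model and the algorithm of [1], and record the two properties of the search that we shall use.

### A. Markov Decision Process

A state in [1] is a feasible partial path of the robot, and an action appends a neighboring waypoint. Because of the time budget, the states form a finite rooted tree. Its leaves, the terminal states, are the complete paths. Each terminal state $\ell$ has a fixed reward $\tilde w_T(\ell)\in[0,1]$, which is the fraction of energy saved over a baseline, truncated at zero. There are no other rewards. Our results hold for any finite tree with such rewards.

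Let $C_s$ be the set of children of a state $s$, and let $b\ge2$ be an upper bound on all $|C_s|$. For the eight-neighbor grid of [1], we can take $b=8$. Let $L_s$ be the set of terminal states reachable from $s$, with $L_s=\{s\}$ if $s$ is terminal. A policy started at $s$ simply picks an element of $L_s$, so the optimum cumulative reward is

$$X_s^\star=\max_{\ell\in L_s}\tilde w_T(\ell).$$

This is the identity in [1, Th. 2]. For nonterminal $s$, it gives $X_s^\star=\max_{c\in C_s}X_c^\star$. We call a child $c$ *optimum* if $X_c^\star=X_s^\star$, and *suboptimal* otherwise.

### B. Monte Carlo Tree Search

For each state $s$, the search stores a visit count $n_s$, together with the average $\bar X_s$ and the maximum $\widehat X_s$ of the rewards returned by those visits. All three are initially zero.

An iteration descends from the root. At a state $s$, it selects a child $c$ that maximizes the UCB index

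$$I_c=\bar X_c+B_c,\qquad B_c=\sqrt{2\ln(n_s)/n_c}\tag{1}$$

where $I_c=\infty$ if $n_c=0$. The descent stops on entering a state that is terminal or previously unvisited. A simulation then completes the path if necessary. The reward of the completed path is recorded as one visit to each state of the descent, including the last. Ties and simulations may follow any rule, random or not. In particular, the restricted simulations of [1, Sec. IV-B] are allowed.

The following two properties hold between iterations.

1) Every visit to a nonterminal state $s$, except possibly the first, continues to exactly one child. Hence

$$\sum_{c\in C_s}n_c\;\le\; n_s\;\le\;1+\sum_{c\in C_s}n_c.\tag{2}$$

2) Every visit to $s$ returns a reward in $[0,X_s^\star]$, and exactly $X_s^\star$ if $s$ is terminal. Hence

$$0\le\bar X_s\le\widehat X_s\le X_s^\star\le1.\tag{3}$$

## III. Problem Formulation

After the search, the robot moves from a nonterminal state $s$ to a child with the best recorded reward:

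$$s^\pi\in\operatorname*{argmax}_{c\in C_s}\widehat X_c.\tag{4}$$

The main theorem of Cai and Mostofi [1, Th. 6] asserts that there is a constant $\tilde\rho>0$ such that, for all sufficiently large $n_s$,

$$\mathbb P(s^\pi\text{ is suboptimal})\le\tilde\rho/\ln(n_s).\tag{5}$$

They assume a unique optimum child $s^\star$ and write the event in (5) as $s^\pi\ne s^\star$. Our goal is to prove (5) at every nonterminal state, with or without uniqueness.

## IV. Theoretical Analysis

We first prove (5). We then treat the reward estimates separately.

### A. Convergence and Optimality

We begin with the invariant.

*Lemma 1:* On every run, and after any number of iterations, any two distinct children $c,d$ of a state $s$ satisfy

$$n_d\le e^{2n_c}.\tag{6}$$

Consequently, every child $c$ of $s$ satisfies

$$n_s\le b\,e^{2n_c}.\tag{7}$$

*Proof:* Inequality (6) holds initially. Since counts never decrease, it can first fail only if $d$ is selected while $n_d+1>e^{2n_c}$. We show that $I_d<I_c$ at such a moment, so that $d$ cannot be selected.

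If $n_c=0$, then $n_d>0$ and $I_d<\infty=I_c$. If $n_c\ge1$, then $n_s\ge n_d+n_c>e^{2n_c}$, which gives $B_c>2$. Also $n_d>e^{2n_c}-1\ge4n_c$, which gives $B_d\le B_c/2$. Therefore

$$I_d\le1+B_c/2<B_c\le I_c.$$

This proves (6). Substituting (6) and $1+n_c\le e^{2n_c}$ in (2) gives (7). ■

Lemma 1 bounds the count of a state by a function of the count of any one child. An unvisited terminal state thus caps the counts of all its ancestors. The successive caps are given by the increasing sequence

$$N_0=0,\qquad N_{k+1}=b\,e^{2N_k}.$$

*Theorem 1:* Consider the search of Section II-B on a finite tree with deterministic terminal rewards in $[0,1]$. Let $s$ be a nonterminal state, and let $\ell\in L_s$ be a terminal state of reward $X_s^\star$, lying $h$ steps below $s$. On every run, if $n_s>N_h$, then $\ell$ has been visited and $s^\pi$ is optimum.

In particular, (5) holds with any $\tilde\rho>0$ for $n_s>N_h$, and with $\tilde\rho=\ln N_h$ for all $n_s\ge2$.

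*Proof:* If $n_\ell=0$, then applying (7) along the $h$ edges from $\ell$ up to $s$ gives $n_s\le N_h$. Thus, when $n_s>N_h$, some iteration has visited $\ell$. That iteration recorded the reward $X_s^\star$ at the child $c$ of $s$ on the path to $\ell$. By (3) and (4),

$$X_{s^\pi}^\star\ge\widehat X_{s^\pi}\ge\widehat X_c\ge X_s^\star,$$

so $s^\pi$ is optimum. The failure probability is therefore zero for $n_s>N_h$. For $2\le n_s\le N_h$, it is at most $1\le\ln(N_h)/\ln(n_s)$. ■

This completes the proof of [1, Th. 6]. Since $h$ is at most the depth of the tree, one threshold serves for all states, rewards, and simulation rules.

*Remark 1 (Size of the threshold):* The number $N_h$ is a tower of exponentials, so Theorem 1 does not explain the good performance observed in [1] with 50 iterations per move. The threshold in [1] is unspecified. Towers do occur for the index (1). Orseau and Munos [9], correcting an argument of [4], show that on a binary tree of depth $D$, reaching the best leaf can take a tower of $\Omega(D)$ exponentials. Their search descends by (1) all the way to a leaf, without random simulations. We claim no lower bound for the robotic instances of [1].

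Good simulations may find an optimum path long before the worst-case threshold. The same lemma gives a constant in (5) that reflects this.

*Corollary 1:* In the setting of Theorem 1, let the search run indefinitely, and let $c$ be the child of $s$ on the path to $\ell$. Let $\tau$ be the number of visits to $c$ up to and including the first that returns $X_s^\star$. Then $\tau\le N_{h-1}+1$, and for every $n\ge2$, the decision after the $n$th visit to $s$ satisfies

$$\mathbb P(s^\pi\text{ is suboptimal})\le\frac{\ln b+2\,\mathbb E[\tau]}{\ln n}.$$

*Proof:* By (7), applied from the root downward, all counts tend to infinity. Also by (7), $n_c\le N_{h-1}$ as long as $n_\ell=0$, which bounds $\tau$. As in Theorem 1, the decision is optimum once $n_c\ge\tau$. A failure therefore implies $\ln n\le\ln b+2n_c\le\ln b+2\tau$, and Markov's inequality gives the result. ■

### B. Properties of the Reward Estimates

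The bias bounds [1, Ths. 1 and 3] are no longer needed for (5), but they are of interest in their own right. We prove them by an induction over subtrees, as in [5], combined with the usual count of suboptimal UCB selections [10]. The key step is that, once $n_s$ is large, the bonus of an optimum child covers its error at every value of its own count. Kong and Indelman [11] use such a step for polynomial bonuses.

*Theorem 2:* In the setting of Section II, each state $s$ has a constant $A_s$, depending only on its subtree and the rewards in it, such that on every run and for all $n_s\ge1$,

$$0\le X_s^\star-\widehat X_s\le X_s^\star-\bar X_s\le A_s\,\frac{\ln(1+n_s)}{n_s}.\tag{8}$$

*Proof:* Let $M_s$ count the visits to $s$ that returned less than $X_s^\star$. Then $X_s^\star-\bar X_s\le M_s/n_s$. In view of (3), it suffices to show that $M_s\le A_s\ln(1+n_s)$ at all times. We use induction from the terminal states, where $M_s=0$.

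Let $s$ be nonterminal, let $A=\max_{c\in C_s}A_c$, and fix an optimum child $c$. Since $\ln(1+x)\le\sqrt x$ for $x\ge0$, the induction hypothesis gives

$$\bar X_c\ge X_s^\star-A/\sqrt{n_c}\qquad\text{if }n_c\ge1.$$

Hence $I_c\ge X_s^\star$ whenever $n_s\ge e^{A^2/2}$. This also holds if $n_c=0$.

Now let $d$ be a suboptimal child, with gap $g_d=X_s^\star-X_d^\star>0$. When $d$ is selected, either $n_d<e^{A^2/2}$, or $n_s\ge n_d\ge e^{A^2/2}$. In the second case, $X_d^\star+B_d\ge I_d\ge I_c\ge X_s^\star$, so $n_d\le2\ln(n_s)/g_d^2$. Considering the most recent selection of $d$, if any, we obtain at all times

$$n_d\le1+e^{A^2/2}+2\ln(1+n_s)/g_d^2.\tag{9}$$

A visit counted by $M_s$ either stops at $s$, continues to a suboptimal child, or is counted by $M_{c'}$ for an optimum child $c'$. Thus

$$M_s\le1+\sum_{d\text{ suboptimal}}n_d+\sum_{c'\text{ optimum}}M_{c'}.$$

For $n_s\ge1$, each term on the right is at most a constant times $\ln(1+n_s)$, by (9), the induction hypothesis, and $\ln(1+n_s)\ge\ln2$. For $n_s=0$, we have $M_s=0$. This completes the induction. ■

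Taking expectations in (8) shows that the bias of the average reward is $O(\ln(n_s)/n_s)$, and that the bias of the maximum reward is no larger. These are the bounds of [1, Ths. 1 and 3].

## V. Conclusion

We proved the failure-probability bound of Cai and Mostofi by checking one inequality between sibling counts and iterating it along an optimum path. A separate induction recovered their bias bounds. Their convergence guarantees therefore hold independently of the concentration analysis in [2].

Both theorems rely on a finite tree and deterministic rewards. A guarantee for practical computation budgets would have to use more of the problem's structure. By Corollary 1, one possible route is to estimate how quickly the simulations find an optimum path in a spatially correlated wireless channel.
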